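# Two Rows Are Enough to Separate Oblivious Subspace Injection from Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend and Wang proved in 2026 that oblivious subspace injection (OSI) does not give relative-error guarantees whose failure probability is governed by the OSI failure parameter alone. Their proof consists of three counterexamples, two for sketch-and-solve least squares and one for the randomized SVD. We obtain all three, at full strength, from one diagonal sketch that gives extra weight to one of two rows. The least-squares error is then read off from a weighted mean, and the randomized SVD error is the height of a rhombus. We also reprove their two complementary upper bounds, with the same constants, replacing a Schur-complement argument by the symmetry of a parabola.

## 1. Introduction

Sketching replaces a large matrix problem by a small random one. Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, and a random matrix $\Omega\in\mathbb R^{n\times k}$, the sketch-and-solve method approximates a minimizer $x_\star$ of $\|Ax-b\|_2$ by

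$$\widetilde x\in\operatorname*{argmin}_{x\in\mathbb R^d}\|\Omega^\top(Ax-b)\|_2 .$$

Given instead $\Omega\in\mathbb R^{d\times k}$, the randomized SVD projects the columns of $A$ onto the range of $A\Omega$. Its output $\widetilde A=(A\Omega)(A\Omega)^+A$ is compared with a best rank-$r$ approximation $A_r$. See Sarlós [8] and Halko–Martinsson–Tropp [7].

The traditional analysis assumes that $\Omega$ is an oblivious subspace embedding (OSE), which bounds sketched lengths from both sides. Camaño, Epperly, Meyer, and Tropp [3] showed that a one-sided property already makes both algorithms accurate to within a constant factor.

**Definition 1.1.** Let $\alpha\in(0,1]$ and $\rho\in[0,1)$. A matrix $\Omega$ is *$\alpha$-injective* on a subspace $V$ if $\|\Omega^\top v\|_2^2\ge\alpha\|v\|_2^2$ for all $v\in V$. A random matrix $\Omega$ is an *$(s,\alpha,\rho)$-OSI* if:

1. it is *isotropic*, meaning that $\mathbb E[\Omega\Omega^\top]=I$;
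2. on each fixed $s$-dimensional subspace, it is $\alpha$-injective with probability at least $1-\rho$.

Problems 5.1 and 5.2 of [1] ask whether an OSI with $\alpha$ near $1$ must give an approximation factor near $1$. The main result of Townsend and Wang [9, Theorems 3.1, 3.2, and 4.1] is that it need not, if the failure probability is to be controlled by $\rho$ alone. They also recover near-relative error from injectivity on slightly larger subspaces [9, Propositions 3.3 and 4.2]. Later work includes the sharp analysis of Gaussian and random orthonormal sketches by Epperly–Webber [6] and the account of subspace injections in the survey [5, §3.1]. We know of no other proof of the results of [9].

In this paper, we give shorter proofs of these five statements, keeping their numbering from [9]. The original counterexamples use three separately constructed sketches, each with its own matrix calculation for isotropy and its own error calculation. We use coordinates in which the sketch is diagonal. One family then covers all three cases, isotropy is a scalar identity, and both least-squares theorems are substitutions into one formula. The original upper bounds each use a block Gram matrix, a Schur complement, and an eigenvalue maximization. A single reflection replaces these steps.

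Our examples owe much to [9]. Up to an orthogonal change of coordinates and scaling, those for Theorems 3.1 and 4.1 have the same data and Gram matrices as the originals. For Theorem 3.2 we dispense with the original asymmetric construction. We use the diagonal sketch that appears in [9, Proposition 2.2], where it serves a different purpose.

Section 2 contains the sketch and the reflection. Section 3 treats least squares and Section 4 the randomized SVD. The complete proof of the main result is Lemma 2.1 together with Sections 3.1 and 4.1. We use no result of [9], and we do not revisit its separate results on weak embeddings and $\ell_p$ regression.

## 2. Reweighting gives an OSI, and reflection gives an upper bound

Give each of two rows a base weight $a$, and let a fair coin decide which one receives an extra $2c$. Precisely, let $J$ be uniform on $\{1,2\}$, and let $(a,c)$ be a pair of nonnegative random variables, independent of $J$, with $a+c>0$ and $\mathbb E[a+c]=1$. Set

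$$\Omega=\operatorname{diag}(\sqrt{w_1},\sqrt{w_2}),\qquad w_i=a+2c\,\mathbf 1_{\{J=i\}}. \tag{2.1}$$

**Lemma 2.1.** *If $\mathbb P\{a<\alpha\}\le\rho$, then (2.1) is an $(s,\alpha,\rho)$-OSI for $s=1$ and $s=2$.*

*Proof.* Isotropy holds because $\mathbb E[w_i]=\mathbb E[a+c]=1$. Injectivity holds because $w_1,w_2\ge a$. ∎

The next lemma is needed only for the upper bounds. It turns a lower bound on the sketch into an upper bound on the error.

**Lemma 2.2.** *Fix a subspace $V$ and a vector $y\perp V$, and let $z\in V$ minimize $\|\Omega^\top(y-z)\|_2$. If $\Omega$ is $\alpha$-injective on $\operatorname{span}(V,y)$, then*

$$\|\Omega^\top y\|_2^2\ \ge\ \alpha\|y\|_2^2+4\alpha\|z\|_2^2. \tag{2.2}$$

*If $\Omega$ is isotropic and this injectivity holds on an event $E$ with $\mathbb P(E)\ge1-\delta$, then*

$$\mathbb E\big[\|z\|_2^2\,\mathbf 1_E\big]\le\frac{1-\alpha+\alpha\delta}{4\alpha}\,\|y\|_2^2. \tag{2.3}$$

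*Proof.* The quadratic $t\mapsto\|\Omega^\top(y-tz)\|_2^2$ is minimized at $t=1$, so it takes equal values at $t=0$ and $t=2$. Hence

$$\|\Omega^\top y\|_2^2=\|\Omega^\top(y-2z)\|_2^2\ge\alpha\|y-2z\|_2^2=\alpha\|y\|_2^2+4\alpha\|z\|_2^2 .$$

Integrating over $E$ and using $\mathbb E\|\Omega^\top y\|_2^2=\|y\|_2^2$ gives

$$\|y\|_2^2\ge\alpha(1-\delta)\|y\|_2^2+4\alpha\,\mathbb E\big[\|z\|_2^2\,\mathbf 1_E\big],$$

which is (2.3). ∎

We pass from (2.3) to probabilities by Markov's inequality, in the following form. If $X\ge0$ and $\mathbb E[X\mathbf 1_E]\le m$, then

$$\mathbb P\{X\le m/\eta\}\ge\mathbb P(E)-\eta\qquad\text{for every }\eta\in(0,1). \tag{2.4}$$

## 3. Least squares with an OSI sketch

We first give the negative answer to Problem 5.1 of [1], and then show what one more dimension of injectivity provides.

### 3.1. Counterexamples from a weighted mean

Fit a constant to the two observations $1$ and $-1$:

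$$A=\begin{bmatrix}1\\1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\end{bmatrix},\qquad \|Ax-b\|_2^2=2(1+x^2). \tag{3.1}$$

Under the sketch (2.1), the objective becomes $w_1(x-1)^2+w_2(x+1)^2$. Its unique minimizer is the weighted mean $\widetilde x=(w_1-w_2)/(w_1+w_2)=\pm c/(a+c)$. The approximation factor $R=\|A\widetilde x-b\|_2/\min_x\|Ax-b\|_2$ therefore satisfies

$$R^2=1+\Big(\frac{c}{a+c}\Big)^2. \tag{3.2}$$

It remains to choose $a$ and $c$.

**Theorem 3.1.** *Let $\rho\in(0,1)$. For the full-rank problem (3.1), there is a $(1,1,\rho)$-OSI $\Omega\in\mathbb R^{2\times2}$ such that $R=1$ with probability $1-\rho$ and $R=\sqrt2$ with probability $\rho$.*

*Proof.* Take $c\sim\mathrm{Bernoulli}(\rho)$ and $a=1-c$ in Lemma 2.1 and (3.2). ∎

A constant-factor loss remains possible when injectivity never fails.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and $L\ge\varepsilon$. For the problem (3.1), there is a $(1,1-\varepsilon,0)$-OSI $\Omega\in\mathbb R^{2\times2}$ such that*

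$$\mathbb P\Big\{R^2\ge1+\frac{L^2}{(1+L)^2}\Big\}=\frac{\varepsilon}{L}.$$

*Proof.* Take $a=1-\varepsilon$ and $c\sim L\cdot\mathrm{Bernoulli}(\varepsilon/L)$ in Lemma 2.1. In (3.2), the fraction is $0$ when $c=0$ and is at least $L/(1+L)$ when $c=L$. ∎

This contains [9, Theorem 3.2], which asserts probability at least $\varepsilon/(2L)$ for $L\ge1$. The sketch there is $2\times3$, a shape obtained by appending a zero column to ours.

Allowing $L<1$ also settles a case left open in the discussion after that theorem. With $L=\varepsilon^{1/3}$, we have $R^2\ge1+\varepsilon^{2/3}/4$ with probability $\varepsilon^{2/3}$. So a $(1,1-\varepsilon,0)$-OSI does not guarantee $R\le1+O(\varepsilon)$, even if a failure probability of $O(\varepsilon)$ is permitted.

### 3.2. One more dimension of injectivity restores relative error

For a fixed failure probability, relative error does hold once the sketch is injective on a space containing $b$ as well as the range of $A$.

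**Proposition 3.3.** *Let $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. Suppose that $\Omega$ is isotropic and, with probability at least $1-\delta$, is $\alpha$-injective on $\operatorname{span}(\operatorname{range}(A),b)$. Then, for each $\eta\in(0,1)$, with probability at least $1-\delta-\eta$,*

$$\|A\widetilde x-b\|_2^2\le\Big(1+\frac{1-\alpha+\alpha\delta}{4\alpha\eta}\Big)\|Ax_\star-b\|_2^2 .$$

*Proof.* Lemma 2.2 applies with $V=\operatorname{range}(A)$, $y=b-Ax_\star$, and $z=A(\widetilde x-x_\star)$. Since $\|A\widetilde x-b\|_2^2=\|y\|_2^2+\|z\|_2^2$, the claim follows from (2.3) and (2.4). ∎

The subspace in the hypothesis has dimension at most $d+1$, so the proposition covers every $(d+1,\alpha,\delta)$-OSI. The full-rank assumption made in [9] is not needed.

## 4. Randomized SVD with an OSI sketch

We turn to Problem 5.2 of [1]. The same sketch gives the counterexample, and the same reflection gives the upper bound.

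### 4.1. A counterexample from a rhombus

Set $a=0$ and $c=1$ in (2.1) and discard the zero column. This leaves $\Omega=\sqrt2\,e_J$, so the randomized SVD projects $A$ onto one of its own columns.

**Theorem 4.1.** *Let $\tau\in(0,1)$. There are a matrix $A\in\mathbb R^{2\times2}$ and a $(1,1,1/2)$-OSI $\Omega\in\mathbb R^{2\times1}$ such that, for every outcome of $\Omega$,*

$$\|A-\widetilde A\|_F=\sqrt{\frac{2}{1+\tau^2}}\;\|A-A_1\|_F>0 .$$

*The factor approaches $\sqrt2$ as $\tau\to0$.*

*Proof.* The sketch $\Omega=\sqrt2\,e_J$ is isotropic, since each weight is $0$ or $2$ with equal probability. Every $x\in\mathbb R^2$ has a coordinate with $2x_i^2\ge\|x\|_2^2$, and $J=i$ with probability $1/2$. Thus $\Omega$ is a $(1,1,1/2)$-OSI. Take

$$A=\frac1{\sqrt2}\begin{bmatrix}1&1\\ \tau&-\tau\end{bmatrix}.$$

The rows are orthogonal with lengths $1$ and $\tau$, so $\|A-A_1\|_F=\tau$ by Eckart–Young. The columns span a rhombus of area $|\det A|=\tau$ and side length $\sqrt{(1+\tau^2)/2}$. The error $\|A-\widetilde A\|_F$ is the distance from one column to the line spanned by the other. This is the height of the rhombus, namely $\tau\sqrt{2/(1+\tau^2)}$. ∎

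In these coordinates the obstruction is a familiar one. It is the case $r=1$ of the $\sqrt{r+1}$ lower bound for column selection due to Deshpande–Rademacher–Vempala–Wang [4].

### 4.2. Injectivity along each tail direction restores relative error

Let $A=\sum_{j=1}^q\sigma_ju_jv_j^\top$ be a singular value decomposition of a matrix of rank $q>r$. Write $V_1=[v_1\ \cdots\ v_r]$ and $V=\operatorname{range}(V_1)$, and set $W_j=\operatorname{span}(V,v_j)$ for $r<j\le q$. We treat each trailing vector $v_j$ as the right-hand side of a least-squares problem over $V$.

**Proposition 4.2.** *Suppose that $\Omega\in\mathbb R^{d\times k}$ is isotropic and, with probability at least $1-\delta$, is $\alpha$-injective on all of $W_{r+1},\dots,W_q$. Then, for each $\eta\in(0,1)$, with probability at least $1-\delta-\eta$,*

$$\|A-\widetilde A\|_F^2\le\Big(1+\frac{1-\alpha+\alpha\delta}{4\alpha\eta}\Big)\|A-A_r\|_F^2 .$$

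*Proof.* Let $\Pi=V_1(\Omega^\top V_1)^+\Omega^\top$, so that $z_j=\Pi v_j$ minimizes $\|\Omega^\top(v_j-z)\|_2$ over $z\in V$. The columns of $A\Pi^\top$ lie in $\operatorname{range}(A\Omega)$, and $\widetilde A$ is the closest matrix to $A$ with that property. Whenever $\Omega$ is $\alpha$-injective on $V$, we have $z_j=v_j$ for $j\le r$. Since $z_j\perp v_j$ for $j>r$, it follows that

$$\|A-\widetilde A\|_F^2\le\|A-A\Pi^\top\|_F^2=\sum_{j=1}^q\sigma_j^2\|v_j-z_j\|_2^2=\|A-A_r\|_F^2+\sum_{j>r}\sigma_j^2\|z_j\|_2^2 . \tag{4.1}$$

Let $E$ be the event in the hypothesis. Apply (2.3) with $y=v_j$ to each term of the last sum, and then apply (2.4) to that sum, using $\sum_{j>r}\sigma_j^2=\|A-A_r\|_F^2$. ∎

Inequality (4.1) is the Frobenius-norm case of [7, Theorem 9.1]. Its derivation by comparison with $A\Pi^\top$ is standard; see Boutsidis–Drineas–Magdon-Ismail [2].

For an $(r+1,\alpha,\rho)$-OSI, a union bound permits $\delta=(q-r)\rho$, which gives [9, Corollary 4.3]. The dependence on $q-r$ can be removed if one gives up the constant $4$.

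**Proposition 4.3.** *If $\Omega$ is an $(r+1,\alpha,\rho)$-OSI, then, for each $\eta\in(0,1)$, with probability at least $1-\rho-\eta$,*

$$\|A-\widetilde A\|_F^2\le\Big(1+\frac{1-\alpha+\alpha\rho}{\alpha\eta}\Big)\|A-A_r\|_F^2 .$$

*Proof.* For $j>r$, let $E$ and $E_j$ be the events that $\Omega$ is $\alpha$-injective on $V$ and on $W_j$, respectively. Then $E_j\subseteq E$ and $\mathbb P(E_j)\ge1-\rho$. The vector $\Omega^\top z_j$ is an orthogonal projection of $\Omega^\top v_j$, so $\alpha\|z_j\|_2^2\le\|\Omega^\top v_j\|_2^2$ on $E$. Using this on $E\setminus E_j$ and (2.2) on $E_j$, we obtain

$$\|\Omega^\top v_j\|_2^2\ge\alpha\mathbf 1_{E_j}+\alpha\|z_j\|_2^2\,\mathbf 1_E .$$

Taking expectations gives $\mathbb E[\|z_j\|_2^2\mathbf 1_E]\le(1-\alpha+\alpha\rho)/\alpha$. Since (4.1) holds on $E$, (2.4) completes the proof. ∎

The estimate used on $E\setminus E_j$ is of the kind behind the constant-factor bounds in [3]. Here it is needed only on the rare event that injectivity fails in the direction $v_j$.

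## 5. Conclusion

The gap between OSI and relative error already appears when a coin toss reweights one of two rows. Three choices of the weights give the three counterexamples of Townsend and Wang. Their upper bounds follow from applying injectivity to a single vector, the reflected residual $y-2z$, and the factor $2$ in that vector accounts for their constant $4$.
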